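# One network is not an ensemble: global and single-model curvature at infinite width

Claude

*Autonomous unpublished manuscript*

## Abstract

The global curvature of a neural network is the covariance of its gradient over an ensemble of random initializations. Symmetry reduces this matrix to a few factors, which the optimizer SymO estimates from a single model by averaging over neurons (Bernacchia, 2025). We ask whether this estimate becomes exact in wide networks, and whether the exact matrix would be a better preconditioner. For two-layer linear and Tanh networks with standard initialization, we find the infinite-width law of the estimate and show that it remains random. Its correlation with the global curvature has a closed form, which gives 0.966, 0.655 and 0.556 where the published measurements are 0.97, 0.65 and 0.56. We then prove that removing the error can destroy the speed of the optimizer. For every $k$, there is a problem on which one step with the single-model estimate removes almost all of the loss, while $k$ steps with the exact curvature leave a constant fraction. This holds even with whitened inputs and separately tuned learning rates for the two layers. On other problems the order is reversed, so neither optimizer is a proxy for the other.

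## 1. Introduction

Second-order optimizers need a curvature matrix that is cheap to store and invert. Bernacchia (2025) obtained one by averaging over an ensemble of independently initialized networks. The ensemble inherits the symmetries of the architecture, and so its gradient covariance is described by a number of factors that does not grow with width.

Training an ensemble is expensive, and the resulting optimizer, SymO, replaces the average over models by an average over the neurons of one model. If the error of this replacement were a sampling error over neurons, it would vanish in wide networks. However, Table 1 of that work shows the accuracy improving up to width 1000 and then levelling off. No explanation is given, and the exact curvature is never used for training.

This leaves two questions. What does the single-model estimate converge to? Would SymO train faster if the estimate were exact? We answer both for the architecture on which SymO was implemented, in the limit of infinite width. Related work is discussed in Appendix A.

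Our contributions are:

- We derive the infinite-width dynamics of SymO when $N$ models pool their factors. The case $N=1$ is the implemented algorithm, and $N=\infty$ is the exact one.
- We compute the limiting error of the single-model estimate. Neither width nor momentum removes it, and our formulas reproduce the three published plateaus.
- We prove that the single-model estimate can be faster than the exact curvature by an arbitrarily large factor. Pooling $O(k^3)$ models already suffices to turn one step into more than $k$.
- We prove a separation in the opposite direction. Pooling can harm the output factor and help the input factor.

## 2. Background

Section 2.1 fixes the model and Section 2.2 defines the optimizers. Section 2.3 gives their infinite-width limit, on which the later results rest. Norms are Frobenius norms, and negative powers of singular matrices are taken on their range.

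### 2.1. Network and targets

The inputs are the columns of $X\in\mathbb R^{d_0\times m}$ and the targets are the columns of $Y\in\mathbb R^{d\times m}$. The residual and the loss of a network of width $n$ are

$$R^{(n)}=W_2\,\sigma(W_1X)-Y,\qquad \mathcal L=\tfrac12\|R^{(n)}\|^2,$$

where $\sigma$ is the identity or Tanh. Initial weights are independent, with law $\mathcal N(0,v)$ in $W_1\in\mathbb R^{n\times d_0}$ and $\mathcal N(0,1/n)$ in $W_2\in\mathbb R^{d\times n}$. Standard fan-in initialization has $v=1/d_0$. For $w\sim\mathcal N(0,vI)$, define

$$K_{jl}=\mathbb E\,\sigma(w^Tx_j)\sigma(w^Tx_l),\qquad \dot K_{jl}=\mathbb E\,\sigma'(w^Tx_j)\sigma'(w^Tx_l).$$

Unless stated otherwise, the targets come from a **Gaussian teacher**: the rows of $Y$ are independent $\mathcal N(0,K)$. This is an infinitely wide teacher drawn from the same distribution as the student. All models share the same $Y$.

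### 2.2. Global curvature and its estimates

Let $G_l=\partial\mathcal L/\partial W_l$. The factors estimated from one model are

$$\hat\Lambda=\begin{pmatrix}\hat\Phi_1&\hat\Psi\\ \hat\Psi^T&\hat\Phi_2\end{pmatrix}=\frac1n\Gamma\Gamma^T,\qquad \Gamma=\begin{pmatrix}G_1^T\\G_2\end{pmatrix}.$$

Write $\langle\cdot\rangle$ for the average over $N$ independently initialized models. For $N=\infty$ it is the expectation given $Y$. With momentum $\beta\in[0,1)$ on the factors, every model is updated by

$$\begin{pmatrix}W_1^T\\W_2\end{pmatrix}\leftarrow\begin{pmatrix}W_1^T\\W_2\end{pmatrix}-\begin{pmatrix}\alpha_{1,t}I&0\\0&\alpha_{2,t}I\end{pmatrix}\Lambda_t^{-1/2}\,\Gamma_t,\tag{1}$$

$$\Lambda_t=\sum_{s\le t}\omega_{ts}\langle\hat\Lambda_s\rangle,\qquad \omega_{ts}=\frac{(1-\beta)\beta^{t-s}}{1-\beta^{t+1}}.$$

Bernacchia (2025) uses a **common rate**, $\alpha_{1,t}=\alpha_{2,t}$. In that case $N=1$ is SymO. By Theorem 3.1 and Appendix L of that work, $N=\infty$ with $\beta=0$ is preconditioning by the inverse square root of the exact global gradient covariance.

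### 2.3. The infinite-width limit

We fix the data and the number of steps, and let $n\to\infty$ with

$$\alpha_{2,t}=\eta_t/n,\qquad \sqrt n\,\alpha_{1,t}\to\zeta_t,\qquad \eta_t,\zeta_t\ge0,\quad \eta_t+\zeta_t>0.$$

These are the scales at which each layer changes the outputs by an amount of order one. A common rate corresponds to $\zeta_t=0$.

Give each model its own standard Gaussian matrix $Z$, and define

$$R_0=ZK^{1/2}-Y,\qquad R_{t+1}=R_t-\eta_t\,\Phi_{2,t}^{-1/2}R_tK-\zeta_t\,R_t\big(\dot K\odot X^T\Phi_{1,t}^{-1/2}X\big),\tag{2}$$

$$\Phi_{1,t}=\sum_{s\le t}\omega_{ts}X\big(\dot K\odot\langle R_s^TR_s\rangle\big)X^T,\qquad \Phi_{2,t}=\sum_{s\le t}\omega_{ts}\langle R_sKR_s^T\rangle.\tag{3}$$

Inverse square roots are discontinuous where the rank drops. We therefore call a schedule **regular** up to step $k$ if the following holds for all $t<k$.

- For $N=\infty$, both matrices in (3) are positive definite.
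- For $N<\infty$, the $l$-th diagonal block of $\Lambda_t$ almost surely has rank at most that of $\Phi_{l,t}$. This is required for $l=2$, and also for $l=1$ if $\zeta_t>0$.

**Theorem 2.1.** *Networks of all widths can be coupled with $Z$ so that, for a regular schedule, $R_t^{(n)}\to R_t$ in every $L^q$, $q<\infty$, for $t\le k$. For $N=\infty$ this holds at fixed $Y$.*

*Suppose that $N=\infty$, that $X$ has rank $d_0$, and that the rows of $Y$ lie in the range of $K$. If $\beta>0$, every schedule is regular. If $\beta=0$, almost every schedule is regular, and so is almost every common-rate schedule.*

The proof is in Appendix B. The cross-layer factor $\hat\Psi$ does not appear in the limit.

Below, statements about $N=\infty$ concern regular schedules. For finite $N$ we verify regularity wherever it is used. We measure progress by the relative loss in the limit,

$$\mathcal E_t=\mathbb E\|R_t\|^2\big/\mathbb E\|R_0\|^2.$$

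## 3. Results

### 3.1. The estimate does not self-average

The global value of an estimated factor $\hat F$ is $\mathbb E[\hat F\mid Y]$. Let $\rho(\hat F)$ be the limiting $L^2$ cosine between the two, so that

$$\rho^2(\hat F)=\lim_{n\to\infty}\frac{\mathbb E\|\mathbb E[\hat F\mid Y]\|^2}{\mathbb E\|\hat F\|^2}.$$

The relative mean square error tends to zero exactly when $\rho=1$.

**Theorem 3.1.** *Train by gradient descent with rates $\eta_s/n$, and put*

$$q_s(\lambda)=\prod_{u<s}(1-\eta_u\lambda),\qquad B=\sum_{s\le t}\omega_{ts}K^2q_s(K)^2.$$

*Assume $B\neq0$, and let $r=(\operatorname{tr}B)^2/\operatorname{tr}B^2$. For either activation,*

$$\rho^2\Big(\sum_{s\le t}\omega_{ts}\hat\Phi_{2,s}\Big)=\frac{4r+d+1}{4(r+d+1)}.\tag{4}$$

*For the linear activation at $t=0$, let $c_j=\operatorname{tr}[(XX^T)^j]$. Then $r=c_2^2/c_4$, and*

$$\rho^2(\hat\Phi_1)=\frac{r+4d+1}{4(r+d+1)},\tag{5}$$

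$$\rho^2(\hat\Psi)=\frac12\cdot\frac{d^2c_4+2d\,c_1c_3+c_1^2c_2}{(d^2+3d+6)c_4+2(d+1)c_1c_3+c_1^2c_2+(2d+1)c_2^2}.\tag{6}$$

The proof is in Appendix C. Since $r\le m$, the value in (4) is bounded away from one uniformly over time and momentum. Equation (6) gives $\rho(\hat\Psi)<1/\sqrt2$ for every dataset.

The reason is that all neurons of a model see the same residual. That residual contains the model's random initial function, which averaging over neurons cannot remove.

### 3.2. The error acts as a preconditioner

When the output factor comes from the same gradient that it multiplies, we have

$$(G_2G_2^T)^{-1/2}G_2=G_2(G_2^TG_2)^{-1/2}.$$

Whitening the outputs is then the same as whitening the hidden features of that particular model. Averaging $G_2G_2^T$ over models breaks this identity. The next theorem measures what the identity provides.

**Theorem 3.2.** *Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $K$. Let $Y$ be a Gaussian teacher, or any fixed matrix with $Y^TY=dK$. For $N=1$ and the common rate $\eta_0=\sqrt{2d}$,*

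$$\mathcal E_1\le\min_{j\le\operatorname{rank}K}\Big[\frac{j+1}{d}+\frac{2\sum_{i>j}\lambda_i}{\operatorname{tr}K}\Big]\le\frac{m+1}{d}.$$

The proof is in Appendix D. The bound does not involve the condition number of $K$.

### 3.3. Exact curvature can be arbitrarily slower

**Theorem 3.3.** *Fix $\varepsilon\in(0,1)$ and either activation. For every $k\ge1$ there is a problem with a Gaussian teacher and $d_0,d,m=O_\varepsilon(k^3)$ such that:*

1. *For $N=1$, one step with a common rate gives $\mathcal E_1\le\varepsilon$.*
2. *For every $N$ with $d\le N\le\infty$, every $\beta$ and every common-rate schedule, $\mathcal E_t\ge(1-\varepsilon)/2$ for all $t\le k$.*

*The lower bound also holds for any recursion $R_{t+1}=R_t-\sum_{s\le t}M_{ts}R_sK$ in which the $d\times d$ matrices $M_{ts}$ are shared by the models.*

The proof is in Appendix E. The last statement shows that neither a different global output factor, nor a different exponent, nor momentum on the gradient repairs the slowdown.

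*Remark.* For that wider class of recursions, the relation $k\asymp m^{1/3}$ is optimal, by a classical argument (Axelsson & Lindskog, 1986). Use $j$ steps of gradient descent to annihilate the $j$ largest eigenvalues. Then use Chebyshev steps on $[\varepsilon\operatorname{tr}K/m,\ \operatorname{tr}K/j]$. This reaches relative loss $2\varepsilon$ in $j+O_\varepsilon(\sqrt{m/j})$ steps, which is $O_\varepsilon(m^{1/3})$ for $j=\lceil m^{1/3}\rceil$.

With a common rate the first layer contributes nothing in the limit, so one might hope that a larger first-layer rate would rescue the exact curvature. For Tanh networks this can fail as well.

**Theorem 3.4.** *Fix $\varepsilon\in(0,1)$ and $\sigma=\tanh$. For every $k\ge1$ there is a problem with $XX^T\propto I$, $Y^TY=dK$ and $d_0,d,m=O_\varepsilon(k^6)$ such that:*

1. *For $N=1$, one step with a common rate gives $\mathcal E_1\le\varepsilon$.*
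2. *For $N=\infty$, every $\beta$ and every layerwise schedule $(\eta_t,\zeta_t)$, $\mathcal E_t\ge(1-\varepsilon)/6$ for all $t\le k$.*

The proof is in Appendix F. The inputs are mutually unbiased bases repeated with unequal frequencies. The imbalance makes the hidden features ill-conditioned, while the global input factor stays a multiple of the identity throughout training.

### 3.4. Exact curvature can be arbitrarily faster

**Theorem 3.5.** *Fix $\varepsilon\in(0,1)$, the linear activation and $d=1$. For every $k\ge1$ there are inputs with $d_0=m=O_\varepsilon(k^3)$ such that:*

1. *For $N=\infty$, one step with $(\eta_0,\zeta_0)=(0,\sqrt v)$ gives $\mathcal E_1\le1/2$ for a Gaussian teacher, and $\mathcal E_1=0$ for $Y=0$.*
2. *For $N=1$, either target, every $\beta$ and every layerwise schedule, $\mathcal E_t\ge1-\varepsilon$ for all $t\le k$.*

The proof is in Appendix G. Here the gradient of one model reveals one input direction per step, while the ensemble reveals all of them at once.

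## 4. Comparison with experiments

Table 1 of Bernacchia (2025) reports correlations between single-model factors and an average over 10000 models, with $d_0=d=100$. We evaluate (4)–(6) on the input spectrum described in Section 4 of that work, namely 100 eigenvalues equally spaced in logarithm from $10^{-5}$ to $1$. This gives

$$(c_1,c_2,c_3,c_4)\approx(9.109,\ 4.819,\ 3.395,\ 2.688),\qquad r\approx8.64.$$

| | $\Phi_1$ | $\Psi$ | $\Phi_2$ |
|---|---|---|---|
| Reported, $n=100$ | 0.90 ± 0.02 | 0.61 ± 0.04 | 0.52 ± 0.03 |
| Reported, $n=1000$ | 0.96 ± 0.01 | 0.64 ± 0.03 | 0.54 ± 0.03 |
| Reported, $n=10000$ | 0.97 ± 0.01 | 0.65 ± 0.03 | 0.56 ± 0.03 |
| **Theorem 3.1, $n=\infty$** | **0.966** | **0.655** | **0.556** |

No parameter was fitted, and we ran no new experiments. The protocol behind the published table is not fully specified, so the comparison involves assumptions. We take the measurement to be at initialization, with teacher and student identically distributed. We also use the linear formulas, the population input covariance, and $\rho$ in place of an averaged sample correlation. The agreement is evidence that the reported plateaus are the true limits.

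## 5. Discussion

Symmetry gives the global curvature and its single-model estimate the same structure, but their values differ even at infinite width. As preconditioners, each can outperform the other by an unbounded factor. The accuracy of the estimate is therefore not a reliable guide to the quality of the optimizer.

The two separations involve different factors. Pooling raises the rank of the input factor, which lets it whiten more input directions. Pooling the output factor removes its dependence on the model's own residual, and that dependence is what whitens the hidden features. This suggests pooling the input factor while keeping the output factor local. In (2), that combination attains all the one-step bounds above.

Our results concern two-layer networks, finitely many steps and the infinite-width limit. They do not describe the optimization experiments of Bernacchia (2025), which use width 70. They also rely on an initial function of order one. With a much smaller initial readout this source of randomness disappears, and we have not compared the two optimizers in that regime.

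## A. Related work

Bernacchia (2025) introduced the global curvature and its estimator, and left the analysis of the estimation error open. Artemev et al. (2026) derive a similar construction from the symmetry orbit of a single model, and recover Shampoo and Muon for suitable subgroups. Our results show that the orbit and ensemble constructions define different optimizers. Their observation that off-diagonal blocks matter little is consistent with Theorem 2.1.

The Gaussian initial function is due to Neal (1996), and our linearization follows Jacot et al. (2018). Wide limits of adaptive and second-order methods were studied by Karakida & Osawa (2020), Yang & Littwin (2023) and Ishikawa & Karakida (2024). Kunstner et al. (2019) stressed that gradient outer products depend on the residual. To our knowledge, none of these works considers preconditioners pooled across initializations.

The identity in Section 3.2 is the one relating Shampoo to orthogonalized gradients (Bernstein & Newhouse, 2024). Advantages and limitations of such updates are studied by Davis & Drusvyatskiy (2025), Ma et al. (2026), Gonon et al. (2026) and Shulgin et al. (2026). The one-step expansion in Appendix D is standard in that literature. What is new here is that making the curvature estimate exact can remove the advantage.

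Polynomial lower bounds go back to Nemirovski & Yudin (1983). Repeating eigenvalues to defeat block methods is also a known device (Bakshi & Narayanan, 2023).

## B. Proof of Theorem 2.1

In this appendix, $O(\cdot)$ and $o(\cdot)$ hold in every $L^q$ with $q<\infty$. Write $A_t=\sigma(W_{1,t}X)$, $A_t'=\sigma'(W_{1,t}X)$ and $W=W_{2,0}$.

**Initialization.** We have $W=O(1)$ and $\max_{a,i}|W_{ai}|=o(1)$. Independence of the neurons gives

$$\frac{A_0^TA_0}{n}=K+o(1),\qquad \sum_iW_{ai}W_{bi}A'_{0,ij}A'_{0,il}=\delta_{ab}\dot K_{jl}+o(1),\qquad \sum_iW_{ai}A'_{0,ij}A_{0,il}=O(1).\tag{7}$$

Given $A_0$, the rows of $WA_0$ are independent $\mathcal N(0,A_0^TA_0/n)$. We may therefore couple all widths so that $WA_0=Z(A_0^TA_0/n)^{1/2}$. Then $R_0^{(n)}=R_0+o(1)$.

**Linearization.** Suppose that

$$D_1:=W_{1,t}-W_{1,0}=O(1),\qquad D_2:=W_{2,t}-W=O(n^{-1/2}).\tag{8}$$

Since $\sigma'$ and $\sigma''$ are bounded, both $A_t-A_0$ and $A_t'-A_0'$ are $O(1)$. The second-order Taylor remainder in $WA_t$ is at most a constant times $\max|W_{ai}|\,\|D_1\|^2=o(1)$. Hence

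$$R_t^{(n)}=R_0^{(n)}+D_2A_0+W(A_0'\odot D_1X)+o(1)=O(1).\tag{9}$$

The gradients are $G_1=(A_t'\odot W_{2,t}^TR_t^{(n)})X^T$ and $G_2=R_t^{(n)}A_t^T$. Put $g_1=G_1^T$ and $g_2=G_2/\sqrt n$. The same estimates give

$$g_1=X\big(A_0'\odot W^TR_t^{(n)}\big)^T+o(1),\qquad g_2=R_t^{(n)}A_0^T/\sqrt n+o(1).\tag{10}$$

Assume inductively that (8) and $R_s^{(n)}=R_s+o(1)$ hold at all steps $s\le t$. Let $D=\operatorname{diag}(n^{-1/2}I_{d_0},I_d)$. By (7) and (10),

$$D^{-1}\Lambda_tD^{-1}=\operatorname{diag}(\Phi_{1,t},\Phi_{2,t})+o(1).\tag{11}$$

**The square root.** For $N=\infty$, (11) is deterministic. For finite $N$, it suffices to argue along subsequences on which it converges almost surely.

Let $S=\Lambda_t^{1/2}$ and $J=D^{-1}S$. The product $JJ^T$ is the matrix in (11), so $J$ is bounded. Its diagonal blocks are positive semidefinite, and $J_{21}=n^{-1/2}J_{12}^T\to0$. The $(2,2)$ and $(1,2)$ blocks of (11) now give

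$$J_{22}\to\Phi_{2,t}^{1/2},\qquad J_{12}\Phi_{2,t}^{1/2}\to0.$$

The range of $S$ lies in the direct sum of the ranges of the two diagonal blocks of $\Lambda_t$. For each block $l$ covered by regularity, the projector onto its range converges to the projector onto the range of $\Phi_{l,t}$. The rows of $J_{12}$ lie in the range of the second block. Therefore $J_{12}\to0$, and then $J_{11}\to\Phi_{1,t}^{1/2}$.

**The update.** Let $U=\Lambda_t^{-1/2}\Gamma_t/\sqrt n$, with blocks $U_1,U_2$. Then $JU$ is the stack of $g_1$ and $g_2$.

For $N=\infty$, $J$ has an invertible limit, so $U=O(1)$. For finite $N$, the inequality $\Lambda_t\succeq\omega_{tt}\hat\Lambda_t/N$ gives $UU^T\preceq NI/(1-\beta)$. The weight increments are $-\sqrt n\,\alpha_{1,t}U_1^T$ and $-\eta_tU_2/\sqrt n$, so (8) holds at step $t+1$.

The columns of $U_l$ lie in the range of the $l$-th block. For each block covered by regularity it follows that

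$$U_l=\Phi_{l,t}^{-1/2}g_l+\text{a term tending to zero in probability}.$$

If $\zeta_t=0$, the contribution of $U_1$ vanishes by boundedness alone. Substituting in (9) and using (7) and (10) yields (2) in probability. The moment bounds in (9) upgrade this to convergence in every $L^q$.

**Regularity for $N=\infty$.** We have $\Phi_{2,0}\succeq\operatorname{tr}(K^2)I$ and $\Phi_{1,0}\succeq d\,X(\dot K\odot K)X^T$. Suppose that $u$ is in the kernel of the last matrix. Then

$$\sum_j(u^Tx_j)\,\sigma'(w^Tx_j)\,\sigma(\tilde w^Tx_j)=0\quad\text{for all }w,\tilde w.$$

Set $w=0$ and differentiate at $\tilde w=0$ in the direction $u$. This gives $\|X^Tu\|^2=0$, so $u=0$. Both factors are thus positive definite at $t=0$, which settles $\beta>0$.

Now let $\beta=0$. If $Kc=0$, then $\sum_jc_j\sigma(w^Tx_j)=0$ for all $w$. Differentiating in $w$ shows that $(\dot K\odot X^TMX)c=0$ for every $M$. Each step of (2) is therefore a linear map on the space of matrices with rows in the range of $K$.

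Its determinant is a polynomial in $(\eta_t,\zeta_t)$ that equals one at the origin. It is nonzero almost everywhere, and also almost everywhere on the line $\zeta_t=0$. When all steps are invertible, $R_t$ is a nondegenerate Gaussian on that space. Its second moment then dominates a positive multiple of that of $ZK^{1/2}$, so both factors are positive definite. ∎

## C. Proof of Theorem 3.1

Gradient descent satisfies (8) by induction, and (9) gives $R_s^{(n)}=R_0q_s(K)+o(1)$. Write $Y=TK^{1/2}$ with $T$ standard Gaussian. The estimate in (4) converges in $L^2$ to $(Z-T)B(Z-T)^T$. Conditional expectation is an $L^2$ contraction, so $\rho$ can be computed in the limit.

Wick's formula gives

$$\Omega:=\mathbb E\|ZBZ^T\|^2=d(\operatorname{tr}B)^2+d(d+1)\operatorname{tr}B^2.$$

The limiting estimate has second moment $4\Omega$. Its conditional mean is $TBT^T+(\operatorname{tr}B)I$, with second moment $\Omega+3d(\operatorname{tr}B)^2$. This proves (4).

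For the linear activation, let $C=XX^T$, and let $Z,T$ now be standard Gaussian $d\times d_0$ matrices with $W_2W_1\to\sqrt vZ$ and $Y=\sqrt vTX$. Put $E=Z-T$. Since $W_2W_2^T\to I$, up to constant factors we have

$$n\hat\Phi_1\to CE^TEC,\qquad n\hat\Psi\to CE^TZCE^T.$$

Evaluate $\Omega$ at $B=C^2$. The first limit has second moment $4\Omega$. Its conditional mean is $C(T^TT+dI)C$, with second moment $\Omega+3d^2c_4$. This proves (5).

The conditional mean of the second limit is $-(dC^2+c_1C)T^T$, with second moment

$$d\,(d^2c_4+2dc_1c_3+c_1^2c_2).$$

For the denominator, write $E=\sqrt2Z_1$ and $Z=(Z_1+Z_2)/\sqrt2$, with $Z_1,Z_2$ independent standard Gaussian. Let $S=Z_1^TZ_1$. Averaging over $Z_2$ gives

$$\mathbb E\|CE^TZCE^T\|^2=2\,\mathbb E\operatorname{tr}(C^2SCSCS)+2\,\mathbb E\big(\operatorname{tr}C^2S\big)^2.$$

The last expectation is $d^2c_2^2+2dc_4$. The fifteen Wick pairings in the first give

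$$\mathbb E\operatorname{tr}(C^2SCSCS)=(d^3+3d^2+4d)c_4+(d^2+d)(c_2^2+2c_1c_3)+d\,c_1^2c_2.$$

Dividing proves (6). ∎

## D. Proof of Theorem 3.2

The rows of $A_0$ lie in the range of $K$, so $\hat\Phi_{2,0}$ has rank at most $\min(d,\operatorname{rank}K)$. This is almost surely the rank of $\Phi_{2,0}$. The first step is therefore regular.

Write $K=V\Delta V^T$, where $\Delta$ is the diagonal matrix of positive eigenvalues. Then $R_0=E\Delta^{1/2}V^T$ with $E=Z-T$. Here $Z$ is standard Gaussian, and $T$ is either standard Gaussian or satisfies $T^TT=dI$. In both cases $\mathbb E\|R_0\|^2=2d\operatorname{tr}K$.

Put $\eta=\eta_0$. By (2), $R_1=(E-\eta P)\Delta^{1/2}V^T$, where $P$ is the polar factor of $E\Delta$. Since $P^TP\preceq I$,

$$\|R_1\|^2\le\operatorname{tr}(E\Delta E^T)-2\eta\|E\Delta\|_*+\eta^2\operatorname{tr}\Delta,$$

where $\|\cdot\|_*$ is the nuclear norm.

Let $E_j$ consist of the first $j$ columns $e_1,\dots,e_j$ of $E$, let $\Delta_j$ be the matching block, and let $H=(E_j^TE_j)^{1/2}$. Then

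$$\|E\Delta\|_*\ge\|E_j\Delta_j\|_*=\|H\Delta_j\|_*\ge\operatorname{tr}(H\Delta_j).$$

It follows that

$$\|R_1\|^2\le\operatorname{tr}\big[\Delta_j(H-\eta I)^2\big]+\sum_{i>j}\lambda_i(\|e_i\|^2+\eta^2).$$

With $\eta^2=2d$ we have $(H-\eta I)^2\preceq(H^2-2dI)^2/(2d)$. The expectation of $(H^2-2dI)^2$ is $4d(j+1)I$ for Gaussian $T$, and $3d(j+1)I$ when $T^TT=dI$. Hence

$$\mathbb E\|R_1\|^2\le2(j+1)\operatorname{tr}K+4d\sum_{i>j}\lambda_i.$$

Dividing by $2d\operatorname{tr}K$ completes the proof. ∎

## E. Proof of Theorem 3.3

For distinct positive numbers $\lambda_0,\dots,\lambda_k$, define the Lagrange weights

$$\gamma_i=\prod_{j\ne i}\frac{\lambda_j}{\lambda_j-\lambda_i}.$$

They are unchanged by a common rescaling of the $\lambda_i$. Every polynomial $Q$ of degree at most $k$ satisfies $Q(0)=\sum_i\gamma_iQ(\lambda_i)$.

**Lemma E.1.** *Let $V_i$ have $\mu_i$ orthonormal columns, with $KV_i=\lambda_iV_i$. Suppose that every model satisfies $R_tV_i=Q(\lambda_i)R_0V_i$, where $Q$ is a possibly random $d\times d$ matrix polynomial shared by the models, with $\deg Q\le k$ and $Q(0)=I$. Let $B_i=\lambda_i^{-1}\langle R_0V_iV_i^TR_0^T\rangle$, and suppose that every $B_i$ is positive definite. Then $\langle R_tKR_t^T\rangle$ is positive definite, and*

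$$\mathbb E\langle\|R_t\|^2\rangle\ge d^2\Big/\sum_i\frac{\gamma_i^2}{\lambda_i}\,\mathbb E\operatorname{tr}B_i^{-1}.\tag{12}$$

*Proof.* We have $\sum_i\gamma_iQ(\lambda_i)=I$. If $u^T\langle R_tKR_t^T\rangle u=0$, then $u^TQ(\lambda_i)=0$ for all $i$, and so $u=0$.

Taking traces and applying Cauchy–Schwarz,

$$d^2\le\Big(\sum_i\lambda_i\|Q(\lambda_i)B_i^{1/2}\|^2\Big)\Big(\sum_i\frac{\gamma_i^2}{\lambda_i}\operatorname{tr}B_i^{-1}\Big).$$

The first factor is at most $\langle\|R_t\|^2\rangle$. Jensen's inequality for $x\mapsto1/x$ gives (12). ∎

**Lemma E.2.** *For $\varepsilon\in(0,1)$ and $k\ge1$, there are distinct positive integers $\lambda_0,\dots,\lambda_k$ and integers $\mu_i\ge3$ such that*

$$\tau:=\sum_i\lambda_i(\mu_i+1)=O_\varepsilon(k^3),\qquad \sum_i\frac{\gamma_i^2}{\lambda_i(\mu_i-2)}\le\frac1{(1-\varepsilon)\tau}.$$

*Proof.* Take an integer $M\ge2$ and set

$$h=M^4k^3,\qquad \lambda_0=1,\qquad \lambda_i=M^2i^2\ \ (i\ge1),\qquad \mu_i=\lceil h/\lambda_i^2\rceil+2.$$

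Then $0<\gamma_0\le(1-2/M^2)^{-1}$. For $i\ge1$,

$$|\gamma_i|=\frac1{\lambda_i-1}\cdot\frac{2(k!)^2}{(k-i)!\,(k+i)!}\le\frac3{\lambda_i}.$$

Consequently,

$$\sum_i\frac{\gamma_i^2}{\lambda_i(\mu_i-2)}\le\frac{\gamma_0^2+18/M^2}{h},\qquad \tau\le\sum_i\Big(\frac h{\lambda_i}+4\lambda_i\Big)\le h\Big(1+\frac{10}{M^2}\Big).$$

It remains to choose $M$ large in terms of $\varepsilon$. ∎

**Proof of the theorem.** Take the numbers of Lemma E.2, and $m=d_0=\sum_i\mu_i$ mutually orthogonal inputs. The activation is odd, so $K$ is diagonal. Choose the input lengths so that $K$ has eigenvalue $c\lambda_i$ with multiplicity $\mu_i$. This is possible for small $c>0$ with either activation, and it gives $\operatorname{tr}K\le c\tau$.

Set $d=\lceil(m+1)/\varepsilon\rceil$. Part 1 follows from Theorem 3.2.

For part 2, induction shows that any recursion $R_{t+1}=R_t-\sum_sM_{ts}R_sK$ with shared matrices has the polynomial form of Lemma E.1 for $t\le k$. This includes (2) with $\zeta_t=0$.

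If $N=\infty$, then $B_i\succeq\mu_iI$. If $N$ is finite, then

$$NB_i=\sum_{a=1}^N(Z_i^a-T_i)(Z_i^a-T_i)^T$$

with independent standard Gaussian $d\times\mu_i$ matrices. An orthogonal change of the model index turns the $Z_i^a-T_i$ into independent Gaussian matrices, one with entry variance $N+1$ and the others with variance one. Thus $NB_i$ dominates a standard Wishart matrix with $N\mu_i$ degrees of freedom. The inverse of that matrix has mean $I/(N\mu_i-d-1)$. For every $N\ge d$, finite or not, we obtain

$$\mathbb E\operatorname{tr}B_i^{-1}\le d/(\mu_i-2).$$

For finite $N$, the positive definiteness in Lemma E.1 proves regularity. Finally, (12) and Lemma E.2 give

$$\mathbb E\langle\|R_t\|^2\rangle\ge(1-\varepsilon)\,dc\tau\ge(1-\varepsilon)\,d\operatorname{tr}K.$$

The initial value is $2d\operatorname{tr}K$. ∎

## F. Proof of Theorem 3.4

We use the following result (Calderbank et al., 1997). If $d_0$ is a power of 4, there are $d_0/2+1$ orthonormal bases of $\mathbb R^{d_0}$ such that vectors from different bases have inner product $\pm d_0^{-1/2}$.

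**Data.** Take the numbers of Lemma E.2. Let $d_0$ be the smallest power of 4 that is at least $\max(16,2\tau)$. For each $i$, choose $\mu_i+1$ of the bases, with no basis used for two values of $i$, and repeat each of them $\lambda_i$ times. This gives a list of orthogonal matrices $O_1,\dots,O_\tau$. For a scale $\varrho>0$ to be chosen, set

$$X=\varrho\,[O_1,\dots,O_\tau],\qquad m=\tau d_0,\qquad d=\lceil(m+1)/\varepsilon\rceil.$$

Then $XX^T\propto I$. Choose any $Y$ with $Y^TY=dK$. Part 1 follows from Theorem 3.2.

**An algebra containing the kernels.** For a $\tau\times\tau$ matrix $c$, let $[c]$ be the $m\times m$ matrix with blocks $c_{pp'}O_p^TO_{p'}$. One fixed orthogonal conjugation takes every $[c]$ to $c\otimes I_{d_0}$. These matrices therefore form an algebra $\mathcal A$ that contains $I$ and is closed under transposition.

Within a block $O_p^TO_{p'}$, all nonzero entries have the same absolute value. It is $1$ if $O_p=O_{p'}$, and $s=d_0^{-1/2}$ otherwise. The entries of $K$ are an odd function $\kappa$ of the cosine between inputs, and those of $\dot K$ are an even function of it. Let $F_{pp'}=1$ if $O_p=O_{p'}$, and $F_{pp'}=0$ otherwise. It follows that

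$$K=[a\mathbf 1\mathbf 1^T+bF],\qquad \dot K\odot X^TX=[a'\mathbf 1\mathbf 1^T+b'F],\tag{13}$$

$$\dot K\odot\mathcal A\subseteq\mathcal A,\qquad X\mathcal AX^T=\mathbb RI.\tag{14}$$

Here $a=\kappa(s)/s$, $b=\kappa(1)-a$, and $a',b'$ are scalars.

As $\varrho\to\infty$, dominated convergence gives $\kappa(x)\to\frac2\pi\arcsin x$. Since $s\le1/4$, the limit of $a$ is less than $2/3$. We can therefore fix $\varrho$ so that $b\ge\kappa(1)/3$.

**The input factor stays scalar.** Since $Y^TY\in\mathcal A$, the set $\mathcal B=\mathbb RI+Y\mathcal AY^T$ is an algebra closed under transposition. For $Q\in\mathcal B$ and $A\in\mathcal A$,

$$\mathbb E[R_0^TQR_0]=(\operatorname{tr}Q)K+Y^TQY\in\mathcal A,\qquad \mathbb E[R_0AR_0^T]=\operatorname{tr}(AK)I+YAY^T\in\mathcal B.$$

Suppose that each of $R_0,\dots,R_t$ is a finite sum of terms $QR_0A$ with deterministic $Q\in\mathcal B$ and $A\in\mathcal A$. These identities and (14) give $\Phi_{1,t}=\phi_tI$ for a scalar $\phi_t$, and $\Phi_{2,t}\in\mathcal B$. The matrix $\Phi_{2,t}^{-1/2}$ is a polynomial in $\Phi_{2,t}$, so it also lies in $\mathcal B$. By (2), $R_{t+1}$ has the same form. Hence $\Phi_{1,t}$ is scalar at every step.

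**Lower bound.** For each $i$, consider the vectors in $\mathbb R^\tau$ that are supported on the bases chosen for $i$, are constant on the copies of each basis, and sum to zero. They form a space of dimension $\mu_i$, on which $\mathbf 1\mathbf 1^T$ vanishes and $F$ acts as $\lambda_i$.

By (13), there is a matrix $V_i$ with $\mu_id_0$ orthonormal columns on which $K$ acts as $b\lambda_i$ and $\dot K\odot X^TX$ acts as $b'\lambda_i$. Thus

$$R_{t+1}V_i=\Big(I-\lambda_i\big(\eta_tb\,\Phi_{2,t}^{-1/2}+\zeta_tb'\phi_t^{-1/2}I\big)\Big)R_tV_i.$$

Lemma E.1 applies with eigenvalues $b\lambda_i$ and $B_i\succeq\mu_id_0I$. Together with Lemma E.2, it gives

$$\mathbb E\|R_t\|^2\ge(1-\varepsilon)\,d\,b\,\tau d_0.$$

The initial value is $2d\kappa(1)\tau d_0$, so $\mathcal E_t\ge(1-\varepsilon)/6$. ∎

## G. Proof of Theorem 3.5

Use the orthogonal inputs of Appendix E with $d=1$. Here $X$ is invertible, $K=vX^TX$ and $\dot K=\mathbf 1\mathbf 1^T$. Let $C=XX^T$.

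**Exact curvature.** With $\eta_0=0$, expanding (2) gives

$$\langle\|R_1\|^2\rangle=\langle\|R_0\|^2\rangle-2\zeta_0\operatorname{tr}\Phi_{1,0}^{1/2}+\zeta_0^2\operatorname{tr}C.$$

We have $\langle\|R_0\|^2\rangle=v\operatorname{tr}C+\|Y\|^2$ and $\Phi_{1,0}\succeq vC^2$. The latter implies $\operatorname{tr}\Phi_{1,0}^{1/2}\ge\sqrt v\operatorname{tr}C$. Taking $\zeta_0=\sqrt v$ yields $\langle\|R_1\|^2\rangle\le\|Y\|^2$, which proves part 1.

**Single model.** We claim that, almost surely, $R_t=R_0q_t(K)$ for $t\le k$, where $q_t$ is a random polynomial of degree exactly $t$ with $q_t(0)=1$.

Suppose this holds up to some $t<k$. The vector $R_0$ has a nonzero component in each of the $k+1$ eigenspaces of $K$, so $R_0,\dots,R_t$ are linearly independent. In particular, $\Phi_{2,t}>0$.

Let $J$ have columns $\sqrt{\omega_{ts}}\,XR_s^T$, for those $s\le t$ with $\omega_{ts}>0$. It has full column rank, and $\Phi_{1,t}=JJ^T$. At finite width each first-layer gradient has rank at most one, so the step is regular.

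The identity $(JJ^T)^{-1/2}J=J(J^TJ)^{-1/2}$ gives

$$R_tX^T\Phi_{1,t}^{-1/2}X=\sum_{s\le t}a_sR_sK$$

for some scalars $a_s$. We have $a_t>0$, because the diagonal entries of $(J^TJ)^{-1/2}$ are positive. Therefore

$$q_{t+1}(\lambda)=q_t(\lambda)-\lambda\Big(\eta_t\Phi_{2,t}^{-1/2}q_t(\lambda)+\zeta_t\sum_{s\le t}a_sq_s(\lambda)\Big)$$

has degree exactly $t+1$. This proves the claim.

Lemma E.1 now applies. Each $B_i$ is $\theta$ times a chi-square variable with $\mu_i$ degrees of freedom, where $\theta=2$ for a Gaussian teacher and $\theta=1$ for $Y=0$. Thus $\mathbb EB_i^{-1}=1/(\theta(\mu_i-2))$. By Lemma E.2,

$$\mathbb E\|R_t\|^2\ge(1-\varepsilon)\,\theta\operatorname{tr}K=(1-\varepsilon)\,\mathbb E\|R_0\|^2.\qquad∎$$
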